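# The moment expansion of robust empirical optimization has a finite worst-case radius for every smooth φ-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a smooth φ-divergence penalty, the robust empirical objective can be expanded in the ambiguity parameter δ, beginning with the mean, variance, skewness and kurtosis of the reward. We ask when this series converges to the objective uniformly over data sets whose rewards have range at most Δ. We show that no such divergence achieves this once $\delta\Delta>23.38\,\phi''(1)$, even if the reward takes only three values, and that the constant cannot be lowered below 4.63. We also find the exact threshold for every power divergence and for the J-divergence. When $z\phi''(z)$ is completely monotone, the threshold is at most $\pi\phi''(1)$, with equality only for multiples of relative entropy.

*Keywords:* Robust empirical optimization; φ-divergence; Mean–variance optimization; Higher moments; Radius of convergence

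## 1. Introduction

In robust empirical optimization, a decision is evaluated against an adversary who may reweight the data at a price of $1/\delta$ times a φ-divergence. Gotoh, Kim and Lim [7] showed that the resulting objective is a mean–variance objective up to an error $o(\delta)$. They also computed two further terms, involving skewness and a generalized kurtosis [7, Proposition 3.3]. When φ is smooth the calculation can be continued to any order. In an application, however, δ is fixed, and an asymptotic statement does not say whether further terms bring us closer to the robust problem. We determine how far the expansion can be taken by (i) proving a limit that applies to all smooth divergences, (ii) computing the exact limit for the standard ones, and (iii) identifying the best divergence in a large class.

Specifically, let $R(\phi)$ be the threshold value of δ below which the expansion converges to the robust objective uniformly over rewards of range at most one. Since $\delta/(2\phi''(1))$ is the weight on the variance, divergences should be compared through $R(\phi)/\phi''(1)$. The function φ is a modeling choice with infinitely many degrees of freedom, so one might hope to make this ratio as large as desired. We prove that
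$$
4.63<\sup_\phi\frac{R(\phi)}{\phi''(1)}\le 12e^{2/3}<23.38 ,
$$
where the supremum is over divergences that are smooth near 1 with $\phi''(1)>0$. Intuitively, a large radius forces the worst-case probabilities to respond to the reward at a roughly constant rate over a long interval, and some of them would then become negative.

Finite-order expansions of worst-case objectives have also been obtained by Lam [11] and He and Lam [10] for divergence balls, and by Sauldubois [14], to arbitrary order, for Wasserstein balls. These results fix the order and let the ambiguity vanish, whereas we fix the ambiguity and let the order grow. It has long been known that moment expansions of expected utility can diverge [12]. For bounded rewards, that difficulty disappears when the utility is an entire function. Our first theorem shows that no choice of φ has the same effect.

Three of our exact values follow from known facts, and we do not claim them as new. For relative entropy the expansion is the cumulant series, and the value π comes from the classical zero-free strip of a moment generating function. For modified $\chi^2$-divergence the series terminates, and it is exact until a worst-case probability reaches zero [13]; see [6] for the constrained model. For Burg entropy the coefficients are, up to normalization, free cumulants (compare [8]), and the radius can be deduced from mapping properties of Cauchy transforms [9,15]. Our angle arguments extend the reasoning behind those mapping properties. We are not aware of an earlier determination of the other radii, or of a bound that holds across all divergences.

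## 2. Moment expansion of the robust objective

Call $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ *admissible* if it is closed and convex, $\phi\ge\phi(1)=0$, $\phi(z)=+\infty$ for $z<0$, and φ is infinitely differentiable near 1 with $\phi''(1)>0$. Let $\mathbb E$ denote expectation under the empirical distribution. Writing $z=(z_i)$ for the likelihood ratio of the adversary's distribution, the robust objective of [7] is
$$
g_\delta(x)=\min_{\mathbb E z=1}\mathbb E\Big[z f(x,Y)+\frac1\delta\phi(z)\Big].
$$
Fix $x$ and let $L=-f(x,Y)$ be the loss. Then $g_\delta(x)=-G(\delta)/\delta$, where
$$
G(\delta)=\max_{\mathbb E z=1}\mathbb E[\delta Lz-\phi(z)],\qquad\delta\in\mathbb R .
$$
This is a φ-cumulant generating function in the terminology of [1]. A vector $z$ is optimal if, for some multiplier $b$,
$$
\phi'(z_i)=b+\delta L_i\quad\text{for all } i,\qquad \mathbb E z=1. \tag{1}
$$
Let $\phi^*$ be the convex conjugate of φ, and set $H(\zeta)=\phi^*(\zeta)-\zeta$ and $h=H'$. These functions are smooth near 0, with
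$$
H(0)=h(0)=0,\qquad h'(0)=\frac1{\phi''(1)},\qquad \frac{h''(0)}{h'(0)}=-\frac{\phi'''(1)}{\phi''(1)^2}. \tag{2}
$$
For small δ the Implicit Function Theorem gives a smooth solution of (1), with $z_i=1+h(b+\delta L_i)$. Thus $G'(\delta)=\mathbb E[Lz]$, and we have the usual dual formulas [2]
$$
G(\delta)=\delta\,\mathbb EL+\mathbb E H(b+\delta L),\qquad \mathbb E h(b+\delta L)=0 .
$$
With $m_i=\mathbb EL^i$, the Taylor series of $G$ is therefore determined by the formal identities
$$
G=m_1\delta+\sum_{i\ge0}\frac{m_i\delta^i}{i!}H^{(i)}(b),\qquad \sum_{i\ge0}\frac{m_i\delta^i}{i!}h^{(i)}(b)=0. \tag{3}
$$
Since $h'(0)\neq0$, their solution is a formal power series in the variables $m_i\delta^i$, $i\ge1$. The coefficient of $\delta^j$ in $G$ is consequently a polynomial $\Gamma_j(m_1,\dots,m_j)$. It is homogeneous of weight $j$ when $m_i$ is given weight $i$.

The approximation of order $K$ is
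$$
g^{(K)}_\delta(x)=-\sum_{j=1}^K\Gamma_j\,\delta^{j-1}.
$$
Orders 1, 2 and 4 give the empirical, mean–variance and four-moment objectives.

**Definition 1.** Let $e_K(\delta)$ be the supremum of $|g_\delta-g^{(K)}_\delta|$ over all empirical distributions and all losses with $\max L-\min L\le1$. The *radius* of φ is
$$
R(\phi)=\sup\{\delta>0:\ e_K(\delta)\to0\text{ as }K\to\infty\},\qquad \sup\emptyset=0 .
$$

Because $G$ depends on δ and $L$ only through their product, $\delta e_K(\delta)$ is nondecreasing in δ. Hence $e_K(\delta)\to0$ for every $\delta<R(\phi)$. Also, $R(c\phi)=cR(\phi)$ for $c>0$.

Translating $L$ changes only $\Gamma_1$. It follows that for each $0<r<R(\phi)$ there is a constant $C$ such that
$$
|\Gamma_j|\le Cr^{-j}\qquad(j\ge2) \tag{4}
$$
for all losses of range at most one. Convergence below the radius is therefore geometric. By continuity, (4) also holds when the nominal probabilities are irrational.

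The radius is equally a threshold for decisions. If the reward has range at most Δ for every $x$, a maximizer of $g_\delta^{(K)}$ loses at most $2\Delta e_K(\delta\Delta)$ in robust value. Conversely, offer a choice between a risky reward and a sure payoff lying between its exact and approximate values. The loss can then be made to approach $\Delta e_K(\delta\Delta)$.

We use three classical inequalities [3]. If $P$ has degree at most $j\ge1$ and $|P|\le M$ on $[-1,1]$, then:

- its coefficient of degree $j$ has modulus at most $2^{j-1}M$ (Chebyshev);
- $|P'|\le j^2M$ on $[-1,1]$ (Markov);
- $|P|\le M\rho^j$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$ (Bernstein).

**Proposition 2.1.** *If φ is admissible and $R=R(\phi)>0$, then $\phi^*$ is finite and real analytic on $(-R,R)$, and $h\ge-1$ there.*

**Proof.** Let $L$ equal 1 with rational probability $p\in(0,1)$, and 0 otherwise. Then
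$$
\frac{G(\delta)}p=\sup_z\Big\{\delta z-\phi(z)-\frac{1-p}{p}\,\phi\Big(\frac{1-pz}{1-p}\Big)\Big\}.
$$
The last penalty is nonnegative and is $O(p)$ for each fixed $z$. Hence $G(\delta)/p\to\phi^*(\delta)$ as $p\downarrow0$.

On the other hand, $G(\delta)=\sum_j\Gamma_j(p,\dots,p)\delta^j$ for $|\delta|<r<R$, where negative δ is handled by replacing $L$ with $-L$. The $j$th coefficient is a polynomial in $p$ of degree at most $j$ that vanishes at 0. By (4) and Markov's inequality, $|\Gamma_j(p,\dots,p)/p|\le2j^2Cr^{-j}$ for $j\ge2$. Dominated convergence now expresses $\phi^*$ as a convergent power series on $(-r,r)$.

Finally, $\phi^*$ is nondecreasing because φ is infinite on the negative axis, so $h\ge-1$. ∎

## 3. A limit for all divergences

**Theorem 3.1.** *Every admissible φ satisfies*
$$
R(\phi)\le12e^{2/3}\phi''(1)\qquad\text{and}\qquad R(\phi)\,|\phi'''(1)|\le16\,\phi''(1)^2 .
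$$
*Both bounds remain true if Definition 1 is restricted to losses with at most three values.*

The skewness term of the expansion is proportional to $\phi'''(1)$. The second bound therefore shows that a strong preference for or against skewness forces a small radius.

**Proof.** We show that
$$
R(\phi)>4\quad\Longrightarrow\quad h'(0)\le3e^{2/3}\ \text{ and }\ |h''(0)|\le4h'(0). \tag{5}
$$
When $R(\phi)>0$, applying (5) to $c\phi$ for every $c>4/R(\phi)$ and using (2) gives the theorem. So assume $R(\phi)>4$, and fix $4<r<R(\phi)$.

*Step 1: removing the higher moments.* Let $|\alpha|\le1$, $0\le\beta\le\frac12$ and $|\xi|\le1$. Put $u=\alpha\xi$ and $v=1-\beta+\beta\xi^2$. Then
$$
|u|\le\tfrac12(1+\xi^2)\le v\le1 .
$$
There is thus a distribution with probabilities $(v\pm u)/2$ at $\pm1$ and $1-v$ at 0. Its moments are $u,v,u,v,\dots$, and its range is at most 2. By (4),
$$
|\Gamma_j(u,v,u,v,\dots)|\le C(2/r)^j .
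$$
The expression inside the modulus is a polynomial in ξ of degree at most $j$. Monomials of $\Gamma_j$ that involve some $m_i$ with $i\ge3$ contribute degree less than $j$. The coefficient of $\xi^j$ is therefore $\Gamma_j(\alpha,\beta,0,0,\dots)$, and Chebyshev's inequality gives
$$
|\Gamma_j(\alpha,\beta,0,0,\dots)|\le C(4/r)^j .
$$
By Bernstein's inequality in each variable, the series
$$
W(s,t)=\sum_{j\ge2}\Gamma_j(-s,2t,0,0,\dots)
$$
converges uniformly on a complex neighborhood of $[-1,1]\times[0,\frac14]$. In particular, $W$ is real analytic on an open convex set $\Omega\subset\mathbb R^2$ containing this rectangle.

*Step 2: lines that cannot cross.* By Proposition 2.1, $h$ is analytic near 0. Substituting the formal moments $(-s,2t,0,\dots)$ in (3) shows that, near the origin,
$$
W(s,t)=H(b)-s\,h(b)+t\,h'(b),\quad\text{where}\quad h(b)-s\,h'(b)+t\,h''(b)=0. \tag{6}
$$
It follows that $W_s=-h(b)$, which is constant along the line in the $(s,t)$-plane determined by $b$. We use the classical argument that characteristics of Burgers' equation cannot meet while the solution is smooth.

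Let $y(s)=-W_s(s,0)$. Near $s=0$ we have $s=h(b)/h'(b)$ and $y=h(b)$, so $y(0)=0$ and $y'(0)=h'(0)>0$. Let $I$ be the largest open subinterval of $(-1,1)$ that contains 0 and on which $y'>0$. Define
$$
N(s)=\frac1s-\frac{y(s)}{s^2y'(s)},\qquad s\in I. \tag{7}
$$
The singularity at 0 is removable, so $N$ is analytic on $I$. Differentiating $y(h/h')=h$ gives, for $b$ near 0,
$$
N\Big(\frac{h(b)}{h'(b)}\Big)=\frac{h''(b)}{h'(b)}. \tag{8}
$$
By (6) and (8), near the origin,
$$
W_s\big(s+tN(s),\,t\big)=-y(s). \tag{9}
$$
The open set $U=\{(s,t):s\in I,\ (s+tN(s),t)\in\Omega\}$ is connected, because its section at each $s\in I$ is an interval containing $t=0$. Hence (9) holds throughout $U$.

Differentiating (9) in $s$ gives $W_{ss}\cdot(1+tN'(s))=-y'(s)\ne0$. Thus $1+tN'(s)$ never vanishes on $U$, and it is positive because it equals 1 at $t=0$. Taking $t=\frac14$, we conclude that
$$
\Phi(s):=s+\tfrac14N(s)\quad\text{has }\Phi'(s)>0\text{ at every } s\in I\text{ with }\Phi(s)=1. \tag{10}
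$$

*Step 3: a one-sided bound.* There is a positive $s_0\in I$ with $\Phi(s_0)<1$. Indeed, if $\frac12\in I$, then (7) gives $N(\frac12)<2$ and we may take $s_0=\frac12$. Otherwise $y'=0$ and $y>0$ at the right endpoint of $I$, so $N\to-\infty$ there.

Suppose that $\Phi\ge1$ somewhere in $I$ to the left of $s_0$. The largest such point has $\Phi=1$ and $\Phi'\le0$, contradicting (10). Hence
$$
\Phi(s)<1\qquad(s\in I,\ s\le0). \tag{11}
$$
For negative $s\in I$, (7) and (11) give
$$
\frac{y(s)}{s\,y'(s)}=1-sN(s)<(1-2s)^2\le9 .
$$
Thus $y'(s)>y(s)/(9s)$. Since $y(s)/s$ has a positive limit at the left endpoint of $I$, the derivative $y'$ cannot vanish there. Therefore $(-1,0]\subset I$.

At $s=0$, (11) says that $h''(0)<4h'(0)$. Steps 2 and 3 apply equally to the pair $H(-\zeta)$, $W(-s,t)$, and give $-h''(0)<4h'(0)$. This proves the second inequality in (5).

*Step 4: nonnegative probabilities.* By Proposition 2.1, $h$ is analytic on $(-4,4)$. Let $(b_1,0]$ be the largest subinterval of $(-\frac13,0]$ ending at 0 on which $h'>0$ and $h/h'>-1$. On this interval $h/h'\in(-1,0]\subset I$, so (8) persists by analytic continuation. Then (11) reads
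$$
h''-4h'+4h<0 .
$$
Equivalently, $\eta(b)=e^{-2b}h(b)$ has negative second derivative. Since $\eta(0)=0$, concavity gives $\eta'(b)\ge\eta(b)/b$ on $[b_1,0)$, that is,
$$
h'(b)\ge|h(b)|\big(1/|b|-2\big).
$$
If $b_1>-\frac13$, this yields $h'(b_1)>|h(b_1)|>0$, contradicting the maximality of the interval. So $b_1=-\frac13$. Concavity also gives $\eta(-\frac13)\le-h'(0)/3$, and therefore
$$
-1\le h(-\tfrac13)\le-\tfrac13e^{-2/3}h'(0).
$$
This completes (5). Only losses with at most three values were used, here and in Proposition 2.1. ∎

*Dropping uniformity.* Suppose that real nominal probabilities are allowed and $\delta>12e^{2/3}\phi''(1)$. Then convergence to $g_\delta$ fails for some single distribution with at most three values and range at most one.

To see this, suppose otherwise. The sets of distributions on $\{-\frac12,0,\frac12\}$ with $\sup_j|\Gamma_j|\delta^j\le M$ increase to the whole probability triangle as $M\to\infty$. Fix $\varepsilon>0$. By the multivariate Remez inequality [4], a polynomial of degree at most $j$ that is bounded by $M$ on a subset of relative area sufficiently close to one (depending only on ε) is bounded by $M(1+\varepsilon)^j$ on the triangle. Thus (4) holds for these distributions for every $r<\delta$. The proofs above use only this bound and pointwise convergence, so they give $\delta\le12e^{2/3}\phi''(1)$, a contradiction.

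## 4. Exact radii

The power divergences of Cressie and Read [5] are given for $z>0$ by
$$
\phi_\gamma(z)=\frac{z^\gamma-\gamma z+\gamma-1}{\gamma(\gamma-1)},\qquad\gamma\in\mathbb R .
$$
The limits at $\gamma=1$ and $\gamma=0$ are relative entropy and Burg entropy. In every case $\phi_\gamma''(1)=1$. The proof of the next result is in the Appendix.

**Theorem 4.1.** *Relative entropy and the J-divergence $\phi(z)=(z-1)\ln z$ both have radius π. For $\gamma\ne1$, we have $R(\phi_\gamma)=\Lambda_\gamma/|\gamma-1|$, where*
$$
\Lambda_\gamma=\begin{cases}\min\Big\{1,\ 2\Big[\sin\dfrac{\pi|\gamma-1|}{4-2\gamma}\Big]^{2-\gamma}\Big\},&0<\gamma<\frac43,\\[2mm] 1,&\text{otherwise.}\end{cases}
$$

Since $R(c\phi)=cR(\phi)$, this covers all six divergences listed in [7].

| Divergence | $\phi(z)$ | $R(\phi)$ | $R(\phi)/\phi''(1)$ |
|---|---|---|---|
| Relative entropy | $z\ln z-z+1$ | $\pi$ | $\pi$ |
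| J-divergence | $(z-1)\ln z$ | $\pi$ | $\pi/2$ |
| Hellinger | $(\sqrt z-1)^2$ | $1/\sqrt2$ | $\sqrt2$ |
| Burg entropy | $-\ln z+z-1$ | $1$ | $1$ |
| Modified $\chi^2$ | $(z-1)^2$ | $2$ | $1$ |
| $\chi^2$ | $(z-1)^2/z$ | $1$ | $1/2$ |

None of the six has the largest possible ratio, because
$$
R(\phi_{6/5})=10\,[\sin(\pi/8)]^{4/5}=4.637\ldots
$$
This gives the lower bound stated in the Introduction.

## 5. An extremal property of relative entropy

Two equally likely observations often reveal the radius.

**Proposition 5.1.** *Let φ be admissible, and suppose that $\phi'$ extends holomorphically to $\operatorname{Re}z>0$. Put $T(t)=2\operatorname{Im}\phi'(1+it)$. Let $t_*$ be the first positive zero of $T'$, or $\infty$ if there is none. Then $R(\phi)\le T_*:=\lim_{t\uparrow t_*}T(t)$.*

**Proof.** Let $L=\pm\frac12$ with equal probabilities. The solution of (1) is $z=1\pm u$, where
$$
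\delta=\phi'(1+u)-\phi'(1-u),\qquad u=2G'(\delta).
$$
If $R(\phi)>T_*$, then $u(\delta)$ is holomorphic on a disc of radius greater than $T_*$. The function $T$ increases on $[0,t_*)$, so the identity $u(iT(t))=it$ extends from small $t$ to all of this interval. If $t_*=\infty$, this makes $u$ unbounded on a compact set. If $t_*<\infty$, differentiating and letting $t\uparrow t_*$ gives $0=i$. Both are impossible. ∎

A function ω on $(0,\infty)$ is *completely monotone* if $(-1)^j\omega^{(j)}\ge0$ for every $j\ge0$. The function $z\phi''(z)$ has this property for every divergence in the table except modified $\chi^2$. It also has it for all $\phi_\gamma$ with $\gamma\le1$, and for positive combinations of these.

**Theorem 5.2.** *Let φ be admissible, with $z\phi''(z)$ completely monotone on $(0,\infty)$. Then $R(\phi)\le\pi\phi''(1)$. Equality holds if and only if φ is a positive multiple of relative entropy.*

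**Proof.** By Bernstein's representation theorem [16], $\omega(z):=z\phi''(z)=\int_{[0,\infty)} e^{-\lambda z}\,\sigma(d\lambda)$ for a nonnegative measure σ. Hence ω is holomorphic for $\operatorname{Re}z>0$, and $|\omega(z)|\le\omega(1)=\phi''(1)$ for $\operatorname{Re}z\ge1$.

Integrate $\omega(z)/z$ along the real axis from 1 to $\rho=\sqrt{1+t^2}$, and then along the circle $|z|=\rho$ to $1+it$. This gives
$$
T(t)=2\int_0^{\arctan t}\operatorname{Re}\omega(\rho e^{i\alpha})\,d\alpha\le2\phi''(1)\arctan t ,
$$
and Proposition 5.1 yields the bound.

Equality requires $t_*=\infty$. In that case dominated convergence gives $T_*=\pi\sigma(\{0\})$. Thus equality forces $\sigma(\{0\})=\omega(1)$, so ω is constant and φ is a multiple of relative entropy. The converse is part of Theorem 4.1. ∎

## 6. Example

Beyond the radius, every order of the expansion can select the wrong decision. Let $Y=\pm1$ be equally likely, and consider the investment problem
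$$
f(x,Y)=x(\mu+Y),\qquad 0\le x\le1,\qquad\mu=\tanh2,
$$
with the relative entropy penalty and $\delta=4$. The robust objective is $\mu x-\frac14\ln\cosh4x$. It is maximized at $x=\frac12$, where δ times the range of the reward is $4>\pi$.

The derivative of $g_\delta^{(K)}$ is $\mu-S_J(4x)$, where $S_J$ is the sum of the first $J=\lfloor K/2\rfloor$ nonzero Taylor terms of $\tanh$. With $c_j=(j-\frac12)\pi$, the partial fraction expansion of $\tanh$ gives
$$
S_J(y)=\tanh y-(-1)^J\sum_{j\ge1}\frac{2y}{y^2+c_j^2}\Big(\frac y{c_j}\Big)^{2J}.
$$
For $J\ge1$ and $y\ge\pi/2$, the sum exceeds $2/\pi$ and $\tanh y>0.9$.

If $J$ is odd, then $S_J(y)>1>\mu$ for $y\ge\pi/2$, so every maximizer has $x<\pi/8$. If $J$ is even, then $S_J<\mu$ on $[0,4]$, so the maximizer is $x=1$. No order comes within $0.1$ of the robust decision.

## 7. Conclusions

In the worst case over bounded data, the expansion that begins with the mean–variance objective recovers the robust objective only up to a finite ambiguity level. We have found this level exactly for the power divergences and the J-divergence. Once the weight on the variance is normalized, no smooth divergence can raise it past an absolute constant.

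The best such constant lies between $4.63$ and $23.38$, and we have not determined it. Our results concern the Taylor expansion of the penalty model. They do not exclude a larger radius for a particular data set, or other ways of using the moments.

## Appendix A. Proof of Theorem 4.1

For $\gamma\ne1$ put $k=1/(\gamma-1)$. When $k<0$ or $k>3$, also put
$$
\theta=\frac{\pi}{|k-1|},\qquad \ell_*=2\,[\sin(\theta/2)]^{1-1/k}.
$$
The claim is that $R(\phi_\gamma)=|k|\Lambda_\gamma$, where $\Lambda_\gamma=\min\{1,\ell_*\}$ if $k<-1$ or $k>3$, and $\Lambda_\gamma=1$ otherwise.

### A.1. Powers of points on a segment

**Lemma A.1.** *Let $S\subset\mathbb C\setminus\{0\}$ be a segment of length ℓ that subtends the angle $\vartheta$ at the origin. Define powers using one branch of the logarithm on $S$. Let $w$ be a random point of $S$ with $|\mathbb Ew^k|=1$.*

*(a) If $-1\le k<0$ and $\vartheta=\pi/2$, then $\ell\ge1$.*

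*(b) If $k<-1$ and $\vartheta=\theta$, then $\ell\ge\ell_*$.*

*(c) If $k>3$ and $\mathbb Ew^{k-1}=0$, then $\ell\ge\ell_*$.*

**Proof.** Let $c$ be the midpoint of $S$. In (a) and (b) write $m=-k$.

(a) Here $|c|=\ell/2$, so $|w-c|\le|c|$ and $\operatorname{Re}(c/w)\ge\frac12$. Concavity of $\ln\cos$ gives $\cos m\alpha\ge\cos^m\alpha$ for $|\alpha|<\pi/2$. Hence $\operatorname{Re}[(c/w)^m]\ge2^{-m}$. Taking expectations gives $1\ge(2|c|)^{-m}=\ell^{-m}$.

(b) Rotate so that $w=de^{i\alpha}\sec\alpha$, where $d>0$ and α ranges over an interval of length θ. Let $A\ge B$ be the moduli of the endpoints. Since $m\theta=\pi-\theta\in(0,\pi)$, there is a $\kappa\in\mathbb C$ such that $\operatorname{Re}(\kappa e^{-im\alpha})=|w|^m$ at both endpoints.

This sinusoid is positive between the endpoints, and is therefore concave there, whereas $|w|^m=(d\sec\alpha)^m$ is convex. Thus $\operatorname{Re}(\kappa w^{-m})\ge1$ on $S$, which gives $|\kappa|\ge1$.

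Write $A/B=e^u$, so that $\ell^2=2AB(\cosh u-\cos\theta)$. The endpoint conditions give
$$
|\kappa|^2\sin^2\theta=A^{2m}+B^{2m}+2(AB)^m\cos\theta=2^{1-m}\ell^{2m}\,\frac{\cosh mu+\cos\theta}{(\cosh u-\cos\theta)^m}.
$$
The derivative of the last fraction has the sign of
$$
\sinh\tfrac{(m-1)u}2-\cos\theta\,\sinh\tfrac{(m+1)u}2 .
$$
This is nonpositive for $u\ge0$, because $\sinh$ is convex on $[0,\infty)$ and $\cos\theta\ge1-2\theta/\pi=(m-1)/(m+1)$. Evaluating the fraction at $u=0$ gives $1\le|\kappa|\le(\ell/\ell_*)^m$.

(c) Put $\nu=k-1>2$ and $M=\ell/(2\sin(\theta/2))$. It suffices to prove that $\mathbb E|w|^\nu\le M^\nu$, for then
$$
1=|\mathbb E[w^\nu(w-c)]|\le\tfrac\ell2M^\nu=(\ell/\ell_*)^k .
$$
Let $A$ be the largest modulus on $S$, which is attained at an endpoint. We may assume $A>M$. Since $\mathbb Ew^\nu=0$, we have $\vartheta\ge\theta$. Parametrize $S$ by the angle $\beta\in[0,\vartheta]$ from that endpoint, and set
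$$
v(\beta)=(M/|w|)^\nu,\qquad\lambda=1-v(0)\in(0,1).
$$
We claim that
$$
v(\beta)\ge1-\lambda\cos\nu\beta. \tag{12}
$$
Multiplying (12) by $|w|^\nu$ and using $\mathbb E[|w|^\nu\cos\nu\beta]=0$ then gives the required bound.

For $\beta\ge\theta$, the law of cosines gives $\ell^2\ge4A|w|\sin^2(\theta/2)$. Hence $v(\beta)\ge1/(1-\lambda)\ge1+\lambda$, and (12) holds.

For $\beta\le\theta$, first note that $A\sin\theta\le\ell$, so $M/A\ge\cos(\theta/2)$. Consequently
$$
\lambda\le1-\cos^\nu\frac\pi{2\nu}\le\min\Big\{\frac12,\frac{\pi^2}{8\nu}\Big\},
$$
where the bound $\frac12$ uses concavity of $\ln\cos$ and $\nu>2$. We have $(\ln v)''\le-\nu$, $v(0)=1-\lambda$ and $v(\theta)\ge1/(1-\lambda)$. With $\tau=1-2\beta/\theta\in[-1,1]$, it follows that
$$
\ln v\ge\tau\ln(1-\lambda)+\frac{\pi^2}{8\nu}(1-\tau^2)\ge\tau\ln(1-\lambda)+\lambda(1-\tau^2).
$$
If $\tau\le0$, the right side is at least λ, so $v\ge1+\lambda$. If $\tau\ge0$, it is at least $\ln(1-\lambda)+2\lambda(1-\tau)$, so
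$$
v\ge(1-\lambda)\big(1+2\lambda(1-\tau)\big)\ge1-\lambda\tau\ge1-\lambda\sin\frac{\pi\tau}2=1-\lambda\cos\nu\beta .
$$
This proves (12). ∎

### A.2. Convergence below the stated radius

By translation and scaling, assume that $\min L=0$ and $\max L=1$. Differentiating (1) gives
$$
z_i'=a_i(b'+L_i),\qquad b'=-\frac{\mathbb E[aL]}{\mathbb Ea},\qquad z_i(0)=1,\quad b(0)=0. \tag{13}
$$
Here $a_i=z_i$ for relative entropy, and $a_i=z_i^2/(1+z_i)$ for the J-divergence. For the other power divergences, $a_i=z_i/w_i$, where
$$
w_i=1+(b+\delta L_i)/k,\qquad z_i=w_i^k .
$$
System (13) is holomorphic wherever its denominators are nonzero, and its solutions preserve (1). We follow the solution along an arbitrary complex ray from $\delta=0$, within an open set specified below for each case. If the solution has a limit point in that set as $\delta\to\delta_0$, then it extends past $\delta_0$. We show that this happens whenever $|\delta_0|$ is below the stated radius. We also bound $\mathbb E|z|$ on each smaller disc, independently of the data.

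These two facts suffice. Continuation along all rays makes $G'=\mathbb E[Lz]$ holomorphic on the disc, and Cauchy's estimates give convergence uniformly over the data. For real δ the $z_i$ remain real and positive, so by (1) the sum of the series is the true optimal value.

*Relative entropy and the J-divergence.* We work in the set where $\mathbb Ea\neq0$ and no $z_i$ lies in $(-\infty,0]$. Let $\alpha_i=\arg z_i$. Then $\operatorname{Im}\phi'(z_i)$ equals $\alpha_i$ or $\alpha_i+\sin\alpha_i/|z_i|$, respectively. In both cases it has the sign of $\alpha_i$ and at least the same magnitude.

Since $\mathbb Ez=1$, we have $\min\alpha_i\le0\le\max\alpha_i$. By (1), $\max\alpha_i-\min\alpha_i\le|\delta|<\pi$. Thus the $z_i$ lie in a sector of angle at most $|\delta|$ containing the positive axis, and $\mathbb E|z|\le\sec(|\delta|/2)$.

The $z_i$ are therefore bounded. Some $|z_i|\ge1$, so (1) bounds $b$. This keeps every $z_i$ away from 0, because $|\phi'(z)|\to\infty$ as $z\to0$. At a limit point, $\mathbb Ea=1$ for relative entropy. For the J-divergence,
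$$
\mathbb Ea=\mathbb E\Big[z-1+\frac1{1+z}\Big]=\mathbb E\frac1{1+z}\ne0,
$$
since the points $1+z_i$ lie in the same sector. The solution therefore extends.

*Power divergences.* The $w_i$ span a segment $S$ of length $\ell=|\delta/k|<\Lambda_\gamma$. As long as $S$ avoids 0, the powers $z_i=w_i^k$ use a common branch on $S$. At any limit point where $S$ still avoids 0, this remains true up to a common factor of modulus one. Hence $|\mathbb Ew^k|=1$ and $|\mathbb Ea|=|\mathbb Ew^{k-1}|$ there.

Suppose first that $k<0$, and let $\vartheta_0=\min\{\pi/2,\theta\}$. We work in the set where $\mathbb Ea\ne0$, $0\notin S$, and $S$ subtends an angle less than $\vartheta_0$. The $z_i$ lie in a sector of angle $|k|\vartheta_0<\pi$, so $\mathbb E|z|\le\sec(|k|\vartheta_0/2)$. This keeps each $w_i$ away from 0. Also some $|w_i|\le1$, so $S$ is bounded.

A limiting segment has nonzero endpoints separated by an angle at most $\vartheta_0$, and hence avoids 0. By Lemma A.1(a) or (b), the angle is strictly less than $\vartheta_0$. The points $w_i^{k-1}$ then lie in a sector of angle less than π, so $\mathbb Ea\ne0$ and the solution extends.

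Suppose next that $k>0$. We work in the set where $\mathbb Ea\ne0$ and $0\notin S$. Now $A=\max|w_i|\ge1>\ell$. Hence $S$ is at distance at least $1-\ell$ from 0 and subtends an angle at most $\arcsin(\ell/A)<\pi/2$. Moreover, $A$ is bounded in terms of $k$ alone, since for large $A$ we would have
$$
|\mathbb Ew^k|\ge(A-1)^k\cos\big(k\arcsin(1/A)\big)>1 .
$$
This bounds $\mathbb E|z|$. At a limit point $\mathbb Ea\ne0$. For $k\le3$ this holds because the $w_i^{k-1}$ lie in a sector of angle less than π, and for $k>3$ it follows from Lemma A.1(c). Again the solution extends.

### A.3. Failure above the stated radius

For relative entropy, Proposition 5.1 applies with $T(t)=2\arctan t$. For the J-divergence it applies with
$$
T(t)=2\arctan t+\frac{2t}{1+t^2},\qquad T'(t)=\frac4{(1+t^2)^2}.
$$
In both cases $T_*=\pi$.

For the other power divergences, $(\phi_\gamma^*)'(\zeta)=(1+\zeta/k)^k$ wherever $1+\zeta/k>0$. If $k<0$, this blows up at $\zeta=|k|$. If $k>0$, the derivative vanishes identically for $\zeta\le-k$. In either case Proposition 2.1 gives $R(\phi_\gamma)\le|k|$.

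If $k<-1$, then $T'(t)=2\operatorname{Re}(1+it)^{\gamma-2}$ first vanishes at $\arctan t=\pi/(4-2\gamma)$. Proposition 5.1 gives
$$
R(\phi_\gamma)\le T_*=\frac2{1-\gamma}\Big[\cos\frac\pi{4-2\gamma}\Big]^{2-\gamma}=|k|\ell_* .
$$

It remains to treat $k>3$ with $\ell_*<1$. Suppose that $R(\phi_\gamma)>k\ell_*$, and choose $r$ with $\ell_*<r<\min\{1,R(\phi_\gamma)/k\}$. Let $L=\pm\frac12$ with equal probabilities. Taking expectations in $z\phi_\gamma'(z)=\gamma\phi_\gamma(z)+z-1$ and using (1) gives
$$
b=(\gamma-1)\delta G'-\gamma G .
$$
Thus $b$ is holomorphic on $D=\{|\delta|<kr\}$. Put $\xi(\delta)=(k+b(\delta))/\delta$, so that $w_\pm=(\delta/k)(\xi\pm\frac12)$. The identity
$$
w_+^k+w_-^k=2 \tag{14}
$$
continues along every ray in $D$. Indeed, it forces $\max|w_\pm|\ge1$, and so keeps the segment $[w_-,w_+]$ at distance at least $1-r$ from 0.

For $\xi\notin[-\frac12,\frac12]$ define $P(\xi)=\frac12|(\xi+\frac12)^k+(\xi-\frac12)^k|$, using one branch on the segment joining the two points. Then $P(\xi(\delta))=|k/\delta|^k$. Hence ξ maps $D$ into the open subset
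$$
\mathcal U=\{\xi\notin[-\tfrac12,\tfrac12]:P(\xi)>r^{-k}\}\cup\{\infty\}
$$
of the Riemann sphere.

Locally $P$ is the modulus of a holomorphic function. It tends to infinity at $\infty$, and its upper limits on $[-\frac12,\frac12]$ are at most 1. By the maximum principle $\mathcal U$ has no bounded component, so it is connected. The image $\xi(D)$ is open. It is also relatively closed in $\mathcal U$, because $\xi(\delta_j)\to\xi_0\in\mathcal U$ implies $|\delta_j|\to kP(\xi_0)^{-1/k}<kr$. Therefore $\xi(D)=\mathcal U$.

Now take $\xi_*=\frac i2\cot(\theta/2)$, for which
$$
\xi_*\pm\tfrac12=\frac{e^{i(\pi\mp\theta)/2}}{2\sin(\theta/2)} .
$$
Since $(k-1)\theta=\pi$, we have $P(\xi_*)=\ell_*^{-k}>r^{-k}$. So $\xi_*$ is attained at a point of $D$, and at that point $w_+^{k-1}=-w_-^{k-1}\ne0$. But differentiating (14) there gives
$$
0=w_+^{k-1}(b'+\tfrac12)+w_-^{k-1}(b'-\tfrac12)=w_+^{k-1},
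$$
a contradiction. Hence $R(\phi_\gamma)\le k\ell_*$, which completes the proof. ∎
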